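\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DP}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Two Sharp Thresholds for Spectral User Profiling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral profiling describes each of $N$ users by her coordinates in a few eigenvectors of a sparse similarity matrix. Tomozei and Massouli\'e proved that, in a block model with average degree of order $\omega\ge C\log N$, these profiles reveal the classes of almost all users. Later work reduces the requirement to $\omega\gg\omega_*:=\sqrt{\log N/\log\log N}$. We show that there are two sharp thresholds at this scale. Let $\lambda$ be the modulus of the weakest eigenvalue of the expected matrix that the profile uses.
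\begin{enumerate}
\item[i)] The leading eigenvectors recover the class profiles above $\lambda=\sqrt2\,\omega_*$, and fail to do so below.
\item[ii)] The informative eigenvectors survive down to $\lambda=\omega_*$, although polynomially many other eigenvalues then precede theirs, and a simple test identifies them. Below $\lambda=\omega_*$, however slowly $\omega$ diverges, no eigenvector at all is correlated with the corresponding class vector.
\end{enumerate}
The second threshold is our main result. Its proof rests on Fourier decay of the empirical distribution of the diagonal entries of the resolvent. Both thresholds extend to rating matrices.
\end{abstract}

\section{Introduction}

A recommendation service needs a compact description of the taste of its users. Tomozei and Massouli\'e~\cite{TM} proposed to read this description, or \emph{profile}, from the leading eigenvectors of the matrix $A$ of observed similarities. In their model the users fall into a fixed number of classes, and each user is compared with about $\omega$ others. Their main theorem states that if $\omega\ge C\log N$, then almost every profile is close to a vector that depends only on the class of the user. They also raised the possibility that a much smaller $\omega$ suffices.

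Users of unusually high degree are the obstacle. A user of degree $D$ creates eigenvalues near $\pm\sqrt D$, which compete with the informative eigenvalues, of order $\omega$. This raises two separate questions. When do the informative eigenvectors come first in the spectrum? And when do they exist at all?

We answer both, with sharp constants. Let $\bar x$ be an eigenvector of the expected matrix, for a simple eigenvalue of modulus $\lambda\to\infty$, and suppose that $\lambda/\sqrt{\log N/\log\log N}$ tends to $c\in[0,\infty]$. There are three regimes:
\begin{center}
\begin{tabular}{c|p{.68\textwidth}}
$c>\sqrt2$ & One of the leading eigenvectors of $A$ is close to $\bar x$.\\
$1<c<\sqrt2$ & An eigenvector of $A$ is close to $\bar x$, but $N^{1-c^2/2+o(1)}$ eigenvalues have larger modulus than its own.\\
$c<1$ & Every eigenvector of $A$ is asymptotically orthogonal to $\bar x$.
\end{tabular}
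\end{center}

In Section~\ref{sec:results} we describe the model, state the results and establish the first threshold. In Section~\ref{sec:interior} we establish the second, and show how to select the informative eigenvectors. We conclude in Section~\ref{sec:concl}. The lemmas are proved in the appendices.

\section{Related Work}

For degrees of order at least $\log N$, the result of~\cite{TM} was refined by Lei and Rinaldo~\cite{LR}, who obtain a squared error of order $1/\omega$, and by Abbe et al.~\cite{AFWZ}, who control individual entries.

For smaller degrees, Krivelevich and Sudakov~\cite{KS} determined the largest eigenvalue of the Erd\H{o}s--R\'enyi graph. Benaych-Georges, Bordenave and Knowles~\cite[Proposition~1.9]{BBK} showed that in block models the informative eigenvalues are outliers when $\omega\gg\sqrt{\log N/\log\log N}$, and that large degrees govern the extreme eigenvalues when $\omega\ll\sqrt{\log N/\log\log N}$. With the Davis--Kahan theorem, this gives the conclusion of~\cite{TM} in the former range. It is the weakest sufficient condition for the unmodified matrix that we have found stated. Our Theorem~\ref{thm:lead} is a short step from their estimates, and Lemma~\ref{lem:hubs} adapts their decomposition into stars. Theorem~\ref{thm:main} concerns a region of the spectrum where there is no gap for such estimates to exploit.

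Alt, Ducatez and Knowles~\cite{ADK1} describe the spectral edge of the Erd\H{o}s--R\'enyi graph, including the point at which the ``stray'' eigenvalue near the mean degree enters the rest of the spectrum. Their Remark~1.4 states, without details, that the associated eigenvector is nearly constant. Their analysis concerns a polylogarithmic number of eigenvalues at the edge. With a single class, our Theorem~\ref{thm:main} shows that a nearly constant eigenvector persists until about $\sqrt N$ eigenvalues precede it, and that the remark does not extend to sparser graphs. In~\cite{ADK2} the same authors prove localisation of the $N^s$ extreme eigenvectors, $s<1/24$, for degrees much larger than $\sqrt{\log N}\log\log N$. Like them, we compare a coupling with a level spacing (Mott's criterion) and need anticoncentration at polynomially small scales. They obtain it from an inequality of Kesten. We need the optimal exponent and a matching lower bound, and use Fourier analysis.

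Other estimators avoid the obstacle by changing the matrix. Trimming high degrees gives consistency whenever $\omega\to\infty$~\cite{CRV,LLV}, with an error exponent determined by Zhang~\cite{AZ}, and the non-backtracking matrix is informative at bounded degree~\cite{BLM}. Our thresholds concern the eigenvectors of $A$ itself, as in~\cite{TM}, and are not information-theoretic limits. Treating localised eigenvectors as noise, as we do in Corollary~\ref{cor:select}, is a familiar heuristic; see for instance~\cite{PZ}.

We borrow several techniques: the resolvent recursion on sparse graphs~\cite{BL}, the leave-one-out method~\cite{AFWZ}, and moment estimates in the style of Stein's method~\cite{Ch}. That nonlinear maps produce Fourier decay is also a known principle~\cite{BD}. It was recently applied to the spectrum of infinite Galton--Watson trees in~\cite{GW}.

\section{Spectral Recovery below Logarithmic Degree}
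\label{sec:results}

Table~\ref{tab:not} collects our notation. The letters $c,C$ denote positive constants that may change from line to line. Inequalities are asserted for large $N$.

\begin{table}[ht]
\centering
\begin{tabular}{c|p{.66\textwidth}}
$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or operator norm; Frobenius norm\\
$u\sim v$ & Users $u$ and $v$ are neighbours in the graph of $A$\\
$A^{(v)}$, $\EE_v$ & The matrix $A$ with user $v$ deleted; expectation given $A^{(v)}$\\
$X^{(v)}$ & The quantity $X$ computed from $A^{(v)}$ in place of $A$\\
whp & With probability $1-o(1)$\\
$X=O_P(Y)$ & The ratio $X/Y$ is bounded in probability
\end{tabular}
\caption{Notation}
\label{tab:not}
\end{table}

\subsection{Similarity-based Profiling}

\subsubsection{Statistical Model}
We use the model of~\cite{TM}. The $N$ users form classes $C_1,\dots,C_K$ of sizes $\alpha_kN$, and $k(u)$ is the class of $u$. The matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $\omega b_{k(u)k(v)}/N$, where $B=(b_{k\ell})$ is symmetric with entries in $[0,1]$. We assume that $B$ has no zero row, since the users of such a class are isolated and can be discarded. Put $\bar A=(\omega b_{k(u)k(v)}/N)_{u,v}$ and $Q=A-\bar A$.

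Let $\mu_1,\dots,\mu_K$ be the eigenvalues of $M=(b_{k\ell}\alpha_\ell)$ by decreasing modulus, and set $\mu_{K+1}=0$. Choose eigenvectors $y_\ell$ that are orthonormal for the weights $\alpha_k$. The vectors $\bar x_\ell(u)=y_\ell(k(u))/\sqrt N$ are then orthonormal, and $\bar A\bar x_\ell=\mu_\ell\omega\bar x_\ell$. Let $x_1,\dots,x_N$ be an orthonormal eigenbasis of $A$, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_N|$.

\subsubsection{Scaling Assumptions}
The parameters $K$, $\alpha_k>0$ and $B$ are fixed, and $\omega\to\infty$ with $\omega\le N$. We assume that the limit
\[
\theta(\mu)=\lim_{N\to\infty}\frac{\mu^2\omega^2\log\omega}{\log N}\in[0,\infty]\qquad(\mu\neq0)
\]
exists, which can always be arranged along a subsequence. If $|\mu|\omega\sim c\sqrt{\log N/\log\log N}$, then $\theta(\mu)=c^2/2$. For profiles of dimension $L$ we impose the gap condition
\begin{equation}\label{eq:gap}
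|\mu_1|>\dots>|\mu_L|>|\mu_{L+1}|.
\end{equation}

\subsubsection{Hidden Structure Recovery}
A choice of indices $j_1,\dots,j_L$ gives user $u$ the profile $\sqrt N(x_{j_1}(u),\dots,x_{j_L}(u))$. We call the choice \emph{consistent} if whp, for suitable signs of the eigenvectors, all but $o(N)$ users have their profile within $o(1)$ of
\[
t_{k(u)}=(y_1(k(u)),\dots,y_L(k(u))).
\]
When the $t_k$ are distinct, this reveals the classes. Theorem~1 of~\cite{TM} says that $j_\ell=\ell$ is consistent if $\omega\ge C\log N$.

The mean square distance from the profiles to the $t_{k(u)}$ is $\sum_\ell\|x_{j_\ell}-\bar x_\ell\|^2$, and $\bar x_\ell$ has mass $o(1)$ on any set of $o(N)$ users. Hence consistency is equivalent to $|\DP{x_{j_\ell}}{\bar x_\ell}|\to1$ in probability for all $\ell\le L$.

\begin{theorem}\label{thm:lead}
Assume~\eqref{eq:gap}, and let $\theta=\theta(\mu_L)$.
\begin{enumerate}
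\item[(i)] If $\theta>1$, then $\min_\pm\|x_\ell\pm\bar x_\ell\|=O_P(\omega^{-1/2})$ for all $\ell\le L$. The leading eigenvectors are thus consistent.
\item[(ii)] If $\theta<1$, then for every fixed $\eps>0$ we have $\sum_{j\le N^{1-\theta-\eps}}\DP{x_j}{\bar x_L}^2=O_P(1/\omega)$. The leading eigenvectors are thus not consistent.
\end{enumerate}
\end{theorem}

Our main result shows that the informative eigenvector outlives this transition, and determines when it disappears.

\begin{theorem}\label{thm:main}
Let $\mu=\mu_\ell$ be a simple non-zero eigenvalue of $M$, and put $\bar x=\bar x_\ell$ and $\theta=\theta(\mu)$.
\begin{enumerate}
\item[(i)] If $\theta>1/2$, then $\min_j\min_\pm\|x_j\pm\bar x\|=O_P(\omega^{-1/2})$.
\item[(ii)] If $\theta<1/2$, then the supremum of $|\DP{x}{\bar x}|$ over all unit eigenvectors $x$ of $A$ tends to $0$ in probability.
\end{enumerate}
\end{theorem}

The eigenvectors in (i) can be found without knowledge of $B$, $\alpha$ or $\omega$. Let $\bar d$ be the observed average degree, and call $x_j$ \emph{spread} if $\|x_j\|_1\ge\bar d^{-1/4}\sqrt N$.

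\begin{corollary}\label{cor:select}
Assume~\eqref{eq:gap}. If $\theta(\mu_L)>1/2$, the first $L$ spread eigenvectors are consistent, with mean square error $O_P(1/\omega)$. If $\theta(\mu_L)<1/2$, no choice of eigenvectors is consistent, even if it is made with knowledge of the classes.
\end{corollary}

\begin{remark}
The negative statements include $\theta=0$, so $\omega$ may diverge arbitrarily slowly. We do not treat bounded $\omega$, nor the boundary cases $\theta=1$ in Theorem~\ref{thm:lead} and $\theta=1/2$ in Theorem~\ref{thm:main}.
\end{remark}

We now prove Theorem~\ref{thm:lead}. For the rest of the paper, $\mu$ is a simple non-zero eigenvalue of $M$, with associated $\bar x$ and $\theta$, and
\[
\lambda=|\mu|\omega,\qquad R=\exp(\lambda^2\log\lambda).
\]
Thus $\log R/\log N\to\theta$, while powers of $\lambda$ and factors $e^{O(\lambda^2)}$ are $R^{o(1)}$. An event holds \emph{with overwhelming probability} (wop) if it fails with probability $O(R^{-C})$ for every $C$, uniformly in any parameters that are not declared fixed. We write $X\prec Y$ if $X\le R^\eps Y$ wop for every fixed $\eps>0$.

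Degrees satisfy
\begin{equation}\label{eq:tail}
\PP(\deg v\ge D)\le(e\omega/D)^D.
\end{equation}
The right side is $R^{-\rho+o(1)}$ when $D\sim\rho\lambda^2$, and at most $e^{-D}$ when $D\ge 9\omega$. Conversely, if $\theta<\infty$, a binomial variable with $\Theta(N)$ trials and mean $\Theta(\omega)$ equals a given integer $D\sim\rho\lambda^2$ with probability $R^{-\rho+o(1)}$. We call the elements of $H_\rho=\{v:\deg v\ge\rho\lambda^2\}$ \emph{hubs}.

Let $\Pi$ be the orthogonal projection on the vectors that are constant on classes. Summing variances gives $\EE\|Q\Pi\|_F^2\le K(\omega+1)$. In particular, for every $\ell\le K$,
\begin{equation}\label{eq:var}
\sum_j(\lambda_j-\mu_\ell\omega)^2\DP{x_j}{\bar x_\ell}^2=\|Q\bar x_\ell\|^2\le\|Q\Pi\|^2=O_P(\omega).
\end{equation}

We use the following case of a theorem of Le, Levina and Vershynin~\cite[Theorem~2.1]{LLV}. For any $r\ge1$, with probability at least $1-N^{-r}$, every matrix $A_1$ obtained from $A$ by deleting the edges at a set of at most $10N/\omega$ users satisfies
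\begin{equation}\label{eq:LLV}
\|A_1-\bar A\|\le Cr^{3/2}\big(\sqrt\omega+\sqrt{\Delta_1}\big),
\end{equation}
where $\Delta_1$ is the maximum degree of $A_1$ and $C$ is absolute.

\begin{lemma}\label{lem:pert}
Fix $\rho<1$. Let $\tilde A$ be symmetric, with $\|\tilde A-\bar A\|\le\rho\lambda$ and $\|(\tilde A-\bar A)\Pi\|\le\delta\le\lambda^{2/3}$. Up to errors of at most $2\delta$, the eigenvalues of $\tilde A$ are $\mu_1\omega,\dots,\mu_K\omega$ and $N-K$ numbers of modulus at most $\rho\lambda$. The unit eigenvector $\tilde x$ for the eigenvalue nearest to $\mu\omega$ satisfies
\begin{equation}\label{eq:quasi}
\min_\pm\|\tilde x\pm f\|\le C\|(\tilde A-s)f\|/\lambda
\end{equation}
whenever $\|f\|=1$ and $|s-\mu\omega|\le\lambda^{3/4}$. In particular $\min_\pm\|\tilde x\pm\bar x\|\le C\delta/\lambda$.
\end{lemma}

\begin{lemma}\label{lem:hubs}
Let $\theta<\infty$, and fix $0<\rho<\rho'$.
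\begin{enumerate}
\item[(a)] $|H_\rho|\prec1+NR^{-\rho}$.
\item[(b)] Wop there is a set $J$ of at most $NR^{-10}$ users, containing all users of degree above $\lambda^3$, such that the restriction of $Q$ to the complement of $H_\rho\cup J$ has norm at most $\sqrt{\rho'}\lambda$.
\item[(c)] If $\rho\theta<1$, then whp $A$ has at least $NR^{-\rho-o(1)}$ eigenvalues of modulus at least $\sqrt\rho\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lead}]
We first note that
\begin{equation}\label{eq:norm}
\theta>1\quad\Longrightarrow\quad\|Q\|\le(1-c)\lambda\quad\text{whp}.
\end{equation}
Indeed, by~\eqref{eq:tail} the set $H_\rho$ is empty whp when $\rho\theta>1$. If $\theta=\infty$, take $\rho$ small and use~\eqref{eq:LLV} with $A_1=A$. Otherwise take $1/\theta<\rho<\rho'<1$ in Lemma~\ref{lem:hubs}(b), where $J$ is empty because $NR^{-10}<1$.

Apply~\eqref{eq:norm} with $\mu=\mu_L$. Part (i) follows from Lemma~\ref{lem:pert} for $\tilde A=A$ and each of $\mu_1,\dots,\mu_L$, together with~\eqref{eq:gap} and~\eqref{eq:var}.

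For (ii), choose $\rho>1$ with $\rho\theta<\min(1,\theta+\eps)$. By Lemma~\ref{lem:hubs}(c), whp $|\lambda_j-\mu_L\omega|\ge(\sqrt\rho-1)\lambda$ for all $j\le N^{1-\theta-\eps}$. Now use~\eqref{eq:var}.
\end{proof}

When $\theta<1$, Lemma~\ref{lem:hubs} with $\rho$ near $1$ and interlacing also show that an eigenvalue of modulus $(1+o(1))\lambda$ has index $N^{1-\theta+o(1)}$, as announced in the introduction.

\subsection{Application: Extension to Rating Matrices}
In the rating model of~\cite{TM} there are also $\Theta(N)$ items, divided into classes in fixed proportions. The matrix $S$ has independent Bernoulli entries with means $\omega r_{kk'}/N$, where $k$ is the class of the user and $k'$ that of the item. Assume that the fixed matrix $(r_{kk'})$ has no zero row or column. Write the singular values of $\EE S$ as $s_1\omega\ge s_2\omega\ge\cdots$, and assume $s_1>\dots>s_{L+1}$. Profiles and consistency are now defined through left singular vectors.

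\begin{corollary}
The $L$ leading left singular vectors of $S$ are consistent if $\theta(s_L)>1$, and are not if $\theta(s_L)<1$. Some choice of $L$ left singular vectors is consistent if $\theta(s_L)>1/2$, and none is if $\theta(s_L)<1/2$.
\end{corollary}
\begin{proof}
As in~\cite{TM}, consider $A=\left(\begin{smallmatrix}0&S\\S^{\mathsf T}&0\end{smallmatrix}\right)$. It follows our model, with $N$ and $\omega$ multiplied by the same constant, and $\pm s_\ell\omega$ are simple eigenvalues of $\bar A$ for $\ell\le L$. A singular pair $(x,y)$ of $S$ gives eigenvectors $\zeta^\pm=(x,\pm y)/\sqrt2$, and likewise $\bar\zeta^\pm$ for $\EE S$. The positive claims follow from~\eqref{eq:norm} with Lemma~\ref{lem:pert}, and from Theorem~\ref{thm:main}(i). Since $\DP{x}{\bar x}=\DP{\zeta^++\zeta^-}{\bar\zeta^+}$, the negative claims follow from Theorem~\ref{thm:lead}(ii), whose proof does not use~\eqref{eq:gap}, and from Theorem~\ref{thm:main}(ii).
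\end{proof}

\section{Beyond the Leading Eigenvectors}
\label{sec:interior}

We begin with a heuristic explanation of the value $1/2$. There are about $N/R$ users of degree close to $\lambda^2$, so the eigenvalues they create near $\lambda$ have spacing about $R/N$. Each is coupled to $\bar x$ with strength about $N^{-1/2}$. The vector $\bar x$ should survive when the coupling is smaller than the spacing, that is, when $R\gg\sqrt N$.

\subsection{Resolvent Estimates}
For $\theta>1$, Theorem~\ref{thm:main} follows from~\eqref{eq:norm} and Lemma~\ref{lem:pert}. We therefore assume $\theta\le1$ in its proof. Put
\[
z=E+i\eta,\qquad |E-\lambda|\le\lambda^{3/4},\qquad \eta=R^{-a},\qquad G=(z-A)^{-1}.
\]
A fixed exponent $a$ is \emph{admissible} if $0<a\le11/10$ and $2a+(a-1)_+<1/\theta$. Schur's formula gives, for any vector $f$,
\begin{align}
G_{vv}&=(z-\Sigma_v)^{-1},\qquad\Sigma_v=\sum_{u,u'\sim v}G^{(v)}_{uu'},\label{eq:S1}\\
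(Gf)(v)&=G_{vv}\Big(f(v)+\sum_{u\sim v}(G^{(v)}f)(u)\Big).\label{eq:S2}
\end{align}
We write the proof for $\mu>0$. If $\mu<0$, replace $A$, $\bar A$, $Q$ by their negatives. This leaves~\eqref{eq:S1} unchanged and changes the sign of the sum in~\eqref{eq:S2}, which plays no role. Define
\[
Y_v=\sum_u|G_{uv}|^2=\frac{|\Im G_{vv}|}{\eta},\qquad
m=\frac1N\sum_vY_v=\frac1N\sum_j\frac1{|z-\lambda_j|^2}.
\]
The identity $G_{uu}-G^{(v)}_{uu}=G_{uv}^2/G_{vv}$ yields the deterministic bounds
\begin{equation}\label{eq:stab}
\sum_{u\ne v}|G_{uu}-G_{uu}^{(v)}|\le\frac1\eta,\qquad |m-m^{(v)}|\le\frac2{N\eta^2}.
\end{equation}

The next lemma says that a hub is rarely in resonance with a given value of $E$.

\begin{lemma}\label{lem:upper}
Let $a$ be admissible, and fix $\rho\in(0,1)$ and $\eps>0$.
\begin{enumerate}
\item[(a)] $m\prec1+R^{a-1}$.
\item[(b)] For each user $h$, wop $A^{(h)}$ is such that, for all vectors $w$,
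\[
\EE_h\big[\one_{h\in H_\rho}|G_{hh}|\big]\le R^{-\rho+\eps},\qquad
\EE_h\Big[\one_{h\in H_\rho}|G_{hh}|\sum_{u\sim h}|w(u)|\Big]\le R^{-\rho+\eps}\frac{\|w\|}{\sqrt N}.
\]
\end{enumerate}
\end{lemma}

\subsection{Survival of the Informative Eigenvector}
For a set $T$ of users, let $A_T$ be $A$ with the rows and columns of $T$ set to zero. We compare $A$ with such a pruned matrix.

\begin{lemma}\label{lem:pruned}
Let $1/2<\theta\le1$. Fix $\rho<1$ with $\rho\theta>1/2$, fix $\eps>0$, and put $H=H_\rho$. Whp all degrees are at most $\lambda^3$, distinct hubs are at distance at least $3$, and Lemma~\ref{lem:pert} applies to $A_H$ with $\delta=\|Q\Pi\|+1$. The resulting eigenpair $(\lambda_\circ,x_\circ)$ satisfies $\|x_\circ\|_\infty\le N^{-1/2+\eps}$ whp.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\rho$ as in Lemma~\ref{lem:pruned} and put $\beta=1-\rho\theta\in(0,1/2)$, so that $NR^{-\rho}=N^{\beta+o(1)}$. Choose $a$ with $\beta<a\theta<1/2$. Then $a<1$ is admissible, and $\eta=N^{-a\theta+o(1)}$. Let $\eps$ be small compared with $a\theta-\beta$. Let $E$ be the multiple of $\eta$ nearest to $\lambda_\circ$, so that $\eta\le|z-\lambda_\circ|\le2\eta$, and set
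\[
\zeta=(z-\lambda_\circ)Gx_\circ.
\]
The vector $x_\circ$ vanishes on $H$. By~\eqref{eq:S2}, for $h\in H$,
\[
\zeta(h)=G_{hh}\sum_{u\sim h}w_h(u),\qquad w_h=(z-\lambda_\circ)G^{(h)}x_\circ,\qquad\|w_h\|\le2.
\]

Although $z$ and $w_h$ are random, Lemma~\ref{lem:upper}(b) applies to them. For every user $h$, define versions of $\lambda_\circ$, $x_\circ$, $z$ and $w_h$ by pruning from $A^{(h)}$ its own users of degree at least $\rho\lambda^2$. These versions depend only on $A^{(h)}$. When no two hubs are adjacent and $h\in H$, they agree with the original ones, up to the sign of the vectors. Moreover $N\le R^2$, so whp Lemma~\ref{lem:upper}(b) holds at once for all $h$ and all permitted $E\in\eta\mathbb Z$. Summing over $h$ and using Markov's inequality, we get whp
\begin{equation}\label{eq:sums}
\sum_{h\in H}|G_{hh}|\le N^{\beta+\eps},\qquad\sum_{h\in H}|\zeta(h)|\le N^{\beta-1/2+\eps}.
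\end{equation}

The residual $r=(A-\lambda_\circ)x_\circ$ is supported on $H$, and $\|r\|_\infty\le\lambda^3N^{-1/2+\eps}$. Take the scalar product of $(z-A)\zeta=(z-\lambda_\circ)x_\circ$ with $x_\circ$. This gives
\[
|\DP{x_\circ}{\zeta}-1|=\frac{|\DP r\zeta|}{|z-\lambda_\circ|}\le\frac{\lambda^3N^{\beta-1+2\eps}}{\eta}=o(1).
\]
Hence $\|G\|\ge1/(3\eta)$, and some eigenvalue satisfies $|z-\lambda_j|\le3\eta$. Its eigenvector has little mass on the hubs. Indeed, $|\Im G_{hh}|\ge\eta x_j(h)^2/|z-\lambda_j|^2$, so~\eqref{eq:sums} gives
\[
\sum_{h\in H}x_j(h)^2\le9\eta N^{\beta+\eps}\le N^{-c}.
\]
It follows that $\|(A_H-\lambda_j)x_j\|\le2\lambda^3N^{-c/2}$. By~\eqref{eq:quasi}, $x_j$ is within $N^{-c/3}$ of $\pm x_\circ$. By Lemma~\ref{lem:pert}, $x_\circ$ is within $O_P(\omega^{-1/2})$ of $\pm\bar x$.
\end{proof}

\subsection{Disappearance of the Informative Eigenvector}
When $\theta<1/2$ there are admissible exponents $a>1$. At such a resolution, an informative eigenvector would give a newly added user more than her share of the mass. Let $A^+$ be obtained from $A$ by adding a user $h$ of class $k$, with the edge probabilities of that class, and let $G^+$ be its resolvent.

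\begin{lemma}\label{lem:lower}
Let $a>1$ be admissible, and fix $\kappa>0$. There is $c>0$ such that wop $A$ has the following property. For every real $w$ with $\|w\|\le1$ and $\DP{\bar x}w\ge\kappa$, there is a class $k$ for which
\[
\EE\Big[\,|G^+_{hh}|^2\Big|\sum_{u\sim h}w(u)\Big|^2\ \Big|\ A\Big]\ge\frac{R^c}N.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix an admissible $a>1$ and $\kappa>0$, and put
\[
w_E=\Re(i\eta G\bar x)=\frac{\eta^2}{(E-A)^2+\eta^2}\,\bar x,\qquad\|w_E\|\le1.
\]
For each class $k$, extend $\bar x$ to the new user so as to obtain a vector $f$ that is constant on classes, and set $\zeta_k=i\eta G^+f$. Taking the real part of the bracket in~\eqref{eq:S2} gives $|\zeta_k(h)|\ge|G^+_{hh}|\,|\sum_{u\sim h}w_E(u)|$. By Lemma~\ref{lem:lower},
\[
\PP(\DP{\bar x}{w_E}\ge\kappa)\le R^{-10}+NR^{-c}\sum_k\EE|\zeta_k(h)|^2\le R^{-10}+CR^{-c}\sum_k\EE\|\zeta_k\|^2.
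\]
The last step uses the exchangeability of $h$ with the other users of its class. The spectral theorem gives $\int_{\mathbb R}\|\zeta_k\|^2dE=\pi\eta\|f\|^2$. Therefore
\begin{equation}\label{eq:int}
\int_{|E-\lambda|\le\lambda^{3/4}}\PP(\DP{\bar x}{w_E}\ge\kappa)\,dE=o(\eta).
\end{equation}
Suppose that a unit eigenvector $x$, with eigenvalue $s$, has $\DP x{\bar x}^2\ge2\kappa$. By~\eqref{eq:var}, outside an event of probability $o(1)$ this forces $|s-\lambda|\le\lambda^{2/3}$. Also $\DP{\bar x}{w_E}\ge\kappa$ for all $E\in[s-\eta,s+\eta]$. By~\eqref{eq:int} and Fubini's theorem, such an eigenvector exists with probability $o(1)$.
\end{proof}

\subsection{Selecting the Eigenvectors}
\begin{proof}[Proof of Corollary~\ref{cor:select}]
The negative statement follows from Theorem~\ref{thm:main}(ii). Let $\theta(\mu_L)>1/2$. Theorem~\ref{thm:main}(i) gives eigenvectors $x_{j_\ell}$ within $O_P(\omega^{-1/2})$ of $\pm\bar x_\ell$ for $\ell\le L$. By~\eqref{eq:var}, their eigenvalues are $\mu_\ell\omega+O_P(\sqrt\omega)$. They are spread whp, because $\bar d=\Theta(\omega)$ and $\|x_{j_\ell}\|_1\ge|\DP{x_{j_\ell}}{\bar x_\ell}|/\|\bar x_\ell\|_\infty\ge c\sqrt N$.

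Consider any other $x_j$ with $j<j_L$. Uniformly in $j$, we have $\DP{x_j}{\bar x_\ell}=O_P(\omega^{-1/2})$. For $\ell\le L$ this holds by orthogonality, and for $\ell>L$ by~\eqref{eq:gap} and~\eqref{eq:var}. Thus $\|\bar Ax_j\|=O_P(\sqrt\omega)$.

Let $A_1$ be $A$ without the edges at users of degree above $10\omega$, and let $d_v$ be the degree of $v$ in $A-A_1$. By~\eqref{eq:tail}, whp there are at most $10N/\omega$ such users, and $\EE d_v^2\le C\omega^3e^{-9\omega}$. So~\eqref{eq:LLV} gives
\[
|\lambda_j|\,\|x_j\|_1=\|Ax_j\|_1\le\sqrt N\big(\|\bar Ax_j\|+\|A_1-\bar A\|\big)+\Big(\sum_vd_v^2\Big)^{1/2}=O_P(\sqrt{N\omega}).
\]
Since $|\lambda_j|\ge c\omega$, whp none of these $x_j$ is spread.
\end{proof}

\section{Conclusions}
\label{sec:concl}
The profiles of~\cite{TM} are consistent down to $|\mu_L|\omega=\sqrt{2\log N/\log\log N}$. Discarding the eigenvectors that are not spread lowers the threshold by a factor $\sqrt2$, and no rule for choosing eigenvectors lowers it further.

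Two questions remain. One is the behaviour at $\theta=1/2$, where we expect $\bar x$ to be shared among a few eigenvectors in a suitable window. The other is whether the interior eigenvectors can be computed efficiently by message passing, as the leading ones are in~\cite{TM}.

\appendix

\section{Proof of Lemma~\ref{lem:pert}}
Put $\tilde Q=\tilde A-\bar A$ and $\Pi^\perp=I-\Pi$. The matrix $\tilde A$ differs from the block diagonal matrix $\bar A+\Pi^\perp\tilde Q\Pi^\perp$ by $\tilde Q\Pi+\Pi\tilde Q\Pi^\perp$, which has norm at most $2\delta$. Weyl's inequality gives the first claim. As $\mu$ is simple, all eigenvalues of $\tilde A$ but one are at distance at least $c\lambda$ from $s$. The component of $f$ orthogonal to $\tilde x$ thus has norm at most $\|(\tilde A-s)f\|/(c\lambda)$, which gives~\eqref{eq:quasi}. For the last claim take $f=\bar x$ and $s=\mu\omega$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:hubs}}
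(a) Fix an integer $p$. For $j\le p$ given users, the numbers of their neighbours among the other $N-j$ users are independent. By~\eqref{eq:tail}, all $j$ are hubs with probability at most $R^{-j\rho+o(1)}$. Hence $\EE|H_\rho|^p\le R^{o(1)}(1+NR^{-\rho})^p$, and Markov's inequality applies.

(b) Given $C$, choose $r$ with $N^{-r}\le R^{-C}$. Then fix $\eps>0$ small in terms of $r$, $\rho$ and $\rho'$. Call the users of $H_\eps$ \emph{heavy}, and let $A_1$ consist of the edges with no heavy endpoint. By (a) and~\eqref{eq:LLV}, with probability $1-O(R^{-C})$,
\[
\|A_1-\bar A\|\le\tfrac12(\sqrt{\rho'}-\sqrt\rho)\lambda.
\]
Call a neighbour $u$ of $v$ \emph{shared} if $u$ is heavy or has a heavy neighbour other than $v$. Let $J$ consist of the users with degree above $\lambda^3$ or with at least $\sqrt\lambda$ shared neighbours.

We bound $|J|$. The sum of the degrees exceeding $\lambda^3$ is wop at most $NR^{-10}$, by~\eqref{eq:tail} and Markov's inequality. With (a), this shows that $H_{\eps/2}$ and its neighbours wop number at most $NR^{-c}$. The same bound then holds for the set of users that, in $A^{(v)}$, have degree at least $\eps\lambda^2-1$ or are adjacent to such a user. This set depends only on $A^{(v)}$, and it contains the shared neighbours of $v$. If its size is at most $NR^{-c}$, then $v$ has $\sqrt\lambda$ neighbours in it with probability at most $(\omega R^{-c})^{\sqrt\lambda}$. So each $v$ lies outside $J$ wop, and Markov's inequality gives $|J|\le NR^{-10}$ wop.

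Now restrict $A-A_1$ to the complement of $H_\rho\cup J$. The edges from heavy users to their non-shared neighbours form disjoint stars, of norm at most $\sqrt\rho\lambda$. On every other edge, each endpoint is a shared neighbour of the other. These edges form a graph of maximum degree, and hence norm, at most $\sqrt\lambda$. Adding the three bounds proves (b).

(c) Take disjoint sets $U_1\subset C_k$ and $U_2\subset C_j$ of size $\Theta(N)$, with $b_{kj}>0$. The number of users in $U_1$ with at least $\rho\lambda^2$ neighbours in $U_2$ is binomial with mean $NR^{-\rho+o(1)}\to\infty$. Discard those within distance $2$ of a user of degree above $\lambda^3$. Their expected number is $O(N\omega^2e^{-\lambda^3})$. Each remaining hub has at most $2\lambda^9$ users within distance $3$, so whp we can choose $NR^{-\rho-o(1)}$ hubs at mutual distance at least $4$.

For such a hub $h$ of degree $D$, the vector equal to $1$ at $h$ and to $D^{-1/2}$ on its neighbours has Rayleigh quotient at least $\sqrt D$. The supports of these vectors are disjoint and no edge joins two of them. The claim follows from the Courant--Fischer theorem.\hfill$\Box$

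\section{Technical Lemmas on the Resolvent}
\label{app:tech}
Let $n_*$ be the number of eigenvalues of $A$ of modulus above $\lambda/2$. By Lemma~\ref{lem:hubs} with $\rho=1/5$ and $\rho'=1/4$, wop $A$ is the sum of a matrix of norm at most $\lambda/2$ and one of rank at most $K+2|H_{1/5}|+2|J|$. Hence
\begin{equation}\label{eq:nstar}
n_*\prec1+NR^{-1/5}.
\end{equation}
In the rest of this appendix $a$ is admissible, and we assume that
\begin{equation}\label{eq:H}
m\le R^{a_1}\text{ wop, for a fixed $a_1$ with }0<a_1<\min\Big(\frac15,\ \frac a2,\ \frac1\theta-2a\Big).
\end{equation}
In particular $N\eta^2\ge R^{a_1+c}$. We verify~\eqref{eq:H} by induction on the scale in Appendix~\ref{app:upper}. By~\eqref{eq:stab}, the assumption passes to $A^{(v)}$ after an arbitrarily small increase of $a_1$. The proofs below are unaffected by a bounded change in the class sizes, so their conclusions also apply to $A^{(v)}$.

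Call $v$ \emph{regular} if $|G_{vv}|\le3/\lambda$. Let $g_v$ be the point of $[-3/\lambda,3/\lambda]$ nearest to $\Re G_{vv}$. Put $\Phi(s)=1/(E-s)$ for $|s|\le\lambda/2$, and extend $\Phi$ continuously by constants. Then $\Phi$ is $1$-Lipschitz, with values in $[0,3/\lambda]$.

\begin{lemma}\label{lem:step}
Wop all but $NR^{-c}$ users are regular. For each $v$, wop $A^{(v)}$ is such that, with conditional probability at least $1-R^{-c}$,
\[
\Big|g_v-\Phi\Big(\sum_{u\sim v}g_u^{(v)}\Big)\Big|\le\eta R^{-c},\qquad Y_v\le1+\frac4{\lambda^2}\sum_{u\sim v}Y_u^{(v)}.
\]
\end{lemma}
\begin{proof}
The eigenvalues of modulus at most $\lambda/2$ contribute at most $2.5/\lambda$ to $|G_{vv}|$. By Cauchy--Schwarz, the others contribute at most $\sqrt{n_*m/N}$ on average over $v$. This is wop at most $R^{-c}$, which proves the first claim.

Next, by~\eqref{eq:H}, wop
\[
\EE_v\sum_{\substack{u,u'\sim v\\u\ne u'}}|G^{(v)}_{uu'}|\le\omega^2\sqrt{\frac{m^{(v)}}N}\le\eta R^{-c},\qquad
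\EE_v\sum_{u\sim v}|\Im G^{(v)}_{uu}|\le\omega\eta m^{(v)}\le\sqrt\eta R^{-c}.
\]
After decreasing $c$, the following therefore holds with conditional probability $1-R^{-c}$: both sums obey these bounds, $\deg v\le\lambda^2/10$, and all neighbours of $v$ are regular in $A^{(v)}$. In that case
\[
\Re(z-\Sigma_v)=E-\sum_{u\sim v}g_u^{(v)}+O(\eta R^{-c})\ge\frac\lambda2,\qquad|\Im(z-\Sigma_v)|^2=O(\eta R^{-c}).
\]
The first estimate follows from~\eqref{eq:S1} and $|\Re(p+iq)^{-1}-p^{-1}|\le q^2/p^3$ for $p>0$. The second follows from $|\Im G_{vv}|=|G_{vv}|^2|\Im(z-\Sigma_v)|\le4\lambda^{-2}\eta(2+\sum_{u\sim v}Y_u^{(v)})$.
\end{proof}

The next lemma turns such conditional statements into statements about averages over users.

\begin{lemma}\label{lem:avg}
Let $\kappa=R^{-c}$. Let $Z_v$ and $W$ be random variables in $[-1,1]$, and let $X$ be the average of $Z_v$ over a deterministic set of users. Suppose that for each such $v$ there are functions $X^{(v)},W^{(v)}$ of $A^{(v)}$ with $|X-X^{(v)}|+|W-W^{(v)}|\le\kappa$ surely, and $\EE_vZ_v\le W^{(v)}+\kappa$ wop. Then $(X-W)_+\prec\sqrt\kappa$.
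\end{lemma}
\begin{proof}
Put $\Delta=(X-W)_+$ and fix an integer $p\geq 2$. Then $\EE\Delta^{p+1}$ is the average over $v$ of $\EE[(Z_v-W)\Delta^p]$. Replacing $W$ and $\Delta$ by $W^{(v)}$ and $\Delta^{(v)}$ costs at most $C_p\kappa\EE(\Delta+\kappa)^{p-1}$. We may then condition on $A^{(v)}$, which gives
\[
\EE\Delta^{p+1}\le C_p\kappa\,\EE(\Delta+\kappa)^{p-1}+\kappa^{p+1}.
\]
By H\"older's inequality the $L^{p+1}$ norm of $\Delta$ is $O(\sqrt\kappa)$. Since $p$ is arbitrary, the claim follows.
\end{proof}

Let $\nu_k$ be the empirical distribution of $(g_v)_{v\in C_k}$, and $\hat\nu_k(t)=\int e^{itg}d\nu_k(g)$. Put $d_{kj}=\omega b_{kj}|C_j|/N$ and $d_k=\sum_jd_{kj}=\Theta(\lambda)$. Given $A$, let $S_k$ be the sum of the points of a Poisson process with intensity $\sum_jd_{kj}\nu_j$, and let $(\mathcal T\nu)_k$ be the law of $\Phi(S_k)$.

\begin{lemma}\label{lem:rde}
Wop the following hold for all $k$.
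\begin{enumerate}
\item[(a)] $|\hat\nu_k(t)-\widehat{(\mathcal T\nu)_k}(t)|\le R^{-c}$ for all $|t|\le1/\eta$.
\item[(b)] $\nu_k\{g:|\lambda g-1|>\lambda^{-1/5}\}\le e^{-c\lambda}$.
\item[(c)] For fixed $r\ge1$ and integers $1\le n=o(\lambda^{r/2})$, there is a pair $(g,\tilde g)$, with both marginals $\nu_k$, such that $\tilde g-g=(1+o(1))n\lambda^{-2r-1}$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{lem:avg} to the real and imaginary parts, with both signs, of $Z_v=e^{itg_v}$ for $v\in C_k$ and of $W=\widehat{(\mathcal T\nu)_k}(t)$. By~\eqref{eq:stab}, deleting a user changes $X$ and $W$ by at most $C\omega/(N\eta^2)\le R^{-c}$. The condition on $\EE_vZ_v$ follows from Lemma~\ref{lem:step}, because the neighbourhood of $v$ is within $\omega^2/N$ in total variation of a Poisson process with the same means. Both transforms are $1$-Lipschitz in $t$, so a union bound over a grid of mesh $R^{-c}$ proves (a).

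The rest is a deterministic consequence of (a). A $1$-Lipschitz function on $[-1,1]$ vanishing at $0$ is within $O(p^{-1/2})$ of a trigonometric polynomial of degree $p$ with bounded coefficients, namely a Fej\'er mean of a periodic extension. Taking $p$ to be a small power of $R$, we see that the Wasserstein distance $W_1(\nu_k,(\mathcal T\nu)_k)$ is at most $R^{-c}$. The map $\mathcal T$ is $\omega$-Lipschitz for $\max_kW_1$. Thus, for fixed $r$,
\begin{equation}\label{eq:W}
W_1(\nu_k,(\mathcal T^r\nu)_k)\le R^{-c}.
\end{equation}

(b) With probability $1-e^{-c\lambda}$ the Poisson process has at most $2\omega$ points. Then $S_k=O(1)$ and $\lambda\Phi(S_k)=1+O(\lambda^{-1/4})$. Now use~\eqref{eq:W}.

(c) Consider a Galton--Watson tree with root of type $k$, in which a vertex of type $j$ has Poisson$(d_{jl})$ children of type $l$. Give each vertex of generation $r$ an independent value, with law $\nu_j$ if its type is $j$. Give each earlier vertex the value $\Phi(s)$, where $s$ is the sum of the values of its children. The value at the root has law $(\mathcal T^r\nu)_k$. With probability $1-o(1)$, every vertex before generation $r$ has $\Theta(\lambda)$ children and, by (b), all values are $(1+O(\lambda^{-1/5}))/\lambda$.

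Given the earlier generations, generation $r$ together with its values is a Poisson process, of total intensity $\Lambda=\Theta(\lambda^r)$ with probability $1-o(1)$. Add $n$ independent points drawn from the normalised intensity. This changes the law by $O(n/\sqrt\Lambda)=o(1)$ in total variation, so the new tree has the same typical properties. Apply the identity $\Phi(\tilde s)-\Phi(s)=\Phi(s)\Phi(\tilde s)(\tilde s-s)$, valid on $[-\lambda/2,\lambda/2]$, in each generation. All increments are non-negative, and the value at the root increases by $(1+o(1))n\lambda^{-2r-1}$. By~\eqref{eq:W}, both root values can be coupled with variables of law $\nu_k$ to within $o(\lambda^{-2r-1})$, with probability $1-o(1)$.
\end{proof}

We now show that $\nu_k$ has Fourier decay all the way to frequency $1/\eta$.

\begin{lemma}\label{lem:fourier}
For every fixed $\eps>0$ there is $C$ such that wop
\begin{equation}\label{eq:decay}
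\max_k|\hat\nu_k(t)|^{\eps\lambda^2}\le R^{-10}\qquad\text{for }\lambda^C\le|t|\le1/\eta.
\end{equation}
Moreover, wop $A$ has the following property. If $D\ge\eps\lambda^2$ and $u_1,\dots,u_D$ are independent, each uniform in some class, then
\begin{equation}\label{eq:ball}
\sup_{y\in\mathbb R}\PP\Big(\Big|\sum_ig_{u_i}-y\Big|\le s\ \Big|\ A\Big)\le\lambda^Cs\qquad\text{for all }s\ge\eta,
\end{equation}
and the same holds with $\Re G_{uu}$ in place of $g_u$.
\end{lemma}
\begin{proof}
We work on the events of Lemmas~\ref{lem:step} and~\ref{lem:rde}, and take $t>0$. The norm of a signed measure is its total variation. Let $\mathcal L_k$ be the law of $S_k$.

\emph{Transfer of frequencies.} Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Put $\chi_\lambda(s)=\chi(s/\lambda)$ and $I_t=[t/(10\lambda^2),10t/\lambda^2]$. For any finite signed measure $\sigma$ and $t\ge\lambda^2$,
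\begin{equation}\label{eq:transfer}
\Big|\int\chi_\lambda e^{it\Phi}d\sigma\Big|\le t\sup_{\xi\in I_t}|\hat\sigma(\xi)|+t^{-2}\|\sigma\|.
\end{equation}
Indeed, by Fourier inversion the integral equals $\int K_t(\xi)\hat\sigma(\xi)d\xi$, where
\[
K_t(\xi)=\frac\lambda{2\pi}\int\chi(y)\exp\Big(i\frac{t/\lambda}{E/\lambda-y}-i\lambda\xi y\Big)dy.
\]
On $I_t$ we use $|K_t|\le\lambda$. Off $I_t$, the derivative of the phase has modulus at least $c(t/\lambda+\lambda|\xi|)$, and its higher derivatives are $O(t/\lambda)$. Six integrations by parts give $|K_t(\xi)|\le C\lambda(t/\lambda+\lambda|\xi|)^{-6}$. The integral of this bound is $O((\lambda/t)^5)$, which proves~\eqref{eq:transfer}. Note also that $\|(1-\chi_\lambda)\mathcal L_k\|\le e^{-\lambda}$, since $|S_k|>\lambda/4$ requires at least $\lambda^2/12$ points.

\emph{Initial range.} Let $\lambda^{23}\le\xi\le\lambda^{28}$. Lemma~\ref{lem:rde}(c) with $r=14$ and $n=\lfloor\pi\lambda^{29}/\xi\rfloor$ gives $\hat\nu_j(\xi)=-\hat\nu_j(\xi)+o(1)$, uniformly in $\xi$. Hence $\hat\nu_j(\xi)=o(1)$, and
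\[
|\hat{\mathcal L}_k(\xi)|=\exp\Big(-\sum_jd_{kj}(1-\Re\hat\nu_j(\xi))\Big)\le e^{-c\lambda}.
\]
Fix $\gamma\in(0,1]$ so small that the error in Lemma~\ref{lem:rde}(a) is at most $\eta^\gamma/4$. That lemma and~\eqref{eq:transfer} now give
\begin{equation}\label{eq:base}
|\hat\nu_k(t)|\le\tfrac14\eta^\gamma+e^{-\lambda}+te^{-c\lambda}+t^{-2}\le\tfrac12t^{-\gamma}\qquad(\lambda^{26}\le t\le\lambda^{29}).
\end{equation}

\emph{Induction.} Let $\mathcal P(T)$ be the statement that there are signed measures $\tau_j$ with
\[
\|\tau_j\|\le e^{-\sqrt\lambda},\qquad|\hat\nu_j(t)-\hat\tau_j(t)|\le t^{-\gamma}\quad(\lambda^{26}\le t\le T,\ 1\le j\le K).
\]
By~\eqref{eq:base}, $\mathcal P(\lambda^{29})$ holds. We show that for $T\ge\lambda^{29}$, $\mathcal P(T)$ implies $\mathcal P(T')$ with $T'=\min(\lambda T,1/\eta)$. Put $\tau=\sum_jd_{kj}\tau_j$ and $\pi=\sum_jd_{kj}(\nu_j-\tau_j)$. With powers and exponentials taken for convolution,
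\[
\mathcal L_k=e^{-d_k}\exp(\tau)*\sum_{n\ge0}\frac{\pi^{*n}}{n!}=\sigma_0+\sigma_1,
\]
where $\sigma_0$ collects the terms with $n<n_0=\lceil6/\gamma\rceil$. Since $\|\tau\|=o(1)$ and $\|\pi\|\le2d_k$, we have $\|\sigma_0\|\le e^{-d_k/2}$, and so $\|\sigma_1\|\le2$.

Let $\lambda^{29}\le t\le T'$ and $\xi\in I_t$. Then $\lambda^{26}\le\xi\le T$ and $\xi\ge\sqrt t$, whence
\[
|\hat\sigma_1(\xi)|\le2e^{-d_k}\sum_{n\ge n_0}\frac{(d_k\xi^{-\gamma})^n}{n!}\le2\xi^{-\gamma n_0}\le2t^{-3}.
\]
Let $\tau_k^{\rm new}$ be the image of $\chi_\lambda\sigma_0+(1-\chi_\lambda)\mathcal L_k$ under $\Phi$. Its norm is at most $e^{-\sqrt\lambda}$. By Lemma~\ref{lem:rde}(a) and~\eqref{eq:transfer} for $\sigma_1$,
\[
|\hat\nu_k(t)-\hat\tau_k^{\rm new}(t)|\le\tfrac14\eta^\gamma+4t^{-2}\le t^{-\gamma}.
\]
For $\lambda^{26}\le t\le\lambda^{29}$ the same bound follows from~\eqref{eq:base}. No constant depends on $T$, so $\mathcal P(1/\eta)$ holds.

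\emph{Conclusion.} We have shown that $|\hat\nu_k(t)|\le t^{-\gamma}+e^{-\sqrt\lambda}$ on $[\lambda^{26},1/\eta]$. Replacing $g_u$ by $\Re G_{uu}$ adds $O(R^{-c})$ to this bound, by Lemma~\ref{lem:step}. In both cases the bound is at most $\lambda^{-10/\eps}$ for $t\ge\lambda^C$, which gives~\eqref{eq:decay}. Esseen's inequality~\cite{Es} states that any real random variable $S$ satisfies $\sup_y\PP(|S-y|\le s)\le Cs\int_{|t|\le1/s}|\EE e^{itS}|dt$. It yields~\eqref{eq:ball} after increasing $C$.
\end{proof}

\section{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}
We first prove (b) and (a) under assumption~\eqref{eq:H}, and then remove the assumption.

\emph{Proof of (b).} Fix $A^{(h)}$ satisfying the bound in~\eqref{eq:H} and Lemma~\ref{lem:fourier}. Condition on $u_0\sim h$, and on the number of other neighbours of $h$ in each class. Let $D$ be their total. We have $D\ge\rho\lambda^2-1$ with probability at most $R^{-\rho+o(1)}$. The case $D>\lambda^3$ is negligible, by~\eqref{eq:tail} and $|G_{hh}|\le1/\eta$. For $D\le\lambda^3$, at the cost of a factor $2$ in probabilities, we may sample the other neighbours $u_1,\dots,u_D$ independently and uniformly in their classes, with $\Sigma_h=\sum_{i,j=0}^DG^{(h)}_{u_iu_j}$.

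Suppose that $|E-\Re\Sigma_h|\le s$. Considering the largest off-diagonal term, we find a pair $i\ne j$ such that
\[
\Big|E-\sum_{l=0}^D\Re G^{(h)}_{u_lu_l}\Big|\le s+(D+1)^2|G^{(h)}_{u_iu_j}|.
\]
Take a union bound over pairs. For each pair, condition on $u_i,u_j$ and apply~\eqref{eq:ball} to the remaining samples. The mean of $|G^{(h)}_{u_iu_j}|$ is at most $C(m^{(h)}/N)^{1/2}\le\eta$ if $i,j\ge1$, and at most $C(Y^{(h)}_{u_0}/N)^{1/2}$ otherwise. So for $s\ge\eta$ the conditional probability that $|E-\Re\Sigma_h|\le s$ is at most $\lambda^C(s+(Y^{(h)}_{u_0}/N)^{1/2})$.

Now $|G_{hh}|\le\min(1/\eta,1/|E-\Re\Sigma_h|)$. Integrating the tail bound gives
\[
\EE_h\big[\one_{h\in H_\rho}|G_{hh}|\ \big|\ u_0\sim h\big]\le R^{-\rho+o(1)}\Big(1+\Big(\frac{Y^{(h)}_{u_0}}{N\eta^2}\Big)^{1/2}\Big).
\]
Multiply by $|w(u_0)|\,\PP(u_0\sim h)\le|w(u_0)|\,\omega/N$ and sum over $u_0$. Cauchy--Schwarz and $m^{(h)}\le N\eta^2$ give the second bound in (b). The same argument without $u_0$ gives the first.

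\emph{Proof of (a).} Fix $\rho<\rho'<1$ and take $J$ from Lemma~\ref{lem:hubs}(b). Let $\tilde G$ be the resolvent after deleting $J$. Put $V=H_\rho\setminus J$, and let $U$ be the complement of $H_\rho\cup J$. The rows of $\tilde G$ satisfy
\[
(z-Q_{UU})\tilde G_{U\cdot}=I_{U\cdot}+\bar A_{UU}\tilde G_{U\cdot}+A_{UV}\tilde G_{V\cdot}.
\]
Here $\|(z-Q_{UU})^{-1}\|\le1$, $\|\bar A\|_F\le\omega$ and $\|A_{UV}\|\le\lambda^3$. Therefore
\[
\|\tilde G\|_F^2\le C\lambda^6\Big(N+\eta^{-2}+\eta^{-1}\sum_{h\in V}|\tilde G_{hh}|\Big).
\]
By~\eqref{eq:stab}, restoring $J$ changes the left side and the last term in the bracket by at most $2|J|\eta^{-2}\le N$. Thus wop
\[
m\le C\lambda^6\Big(1+\frac1{N\eta}\sum_h\one_{h\in H_\rho}|G_{hh}|\Big).
\]
Multiply by $m^{p-1}$ and take expectations. In the term indexed by $h$, use $|m-m^{(h)}|\le1$ and part (b). The exceptional events are negligible, since $m$ and $|G_{hh}|$ are bounded by powers of $R$. We obtain
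\[
\EE m^p\le R^{2\eps}(1+R^{a-\rho})\,\EE(m+2)^{p-1}.
\]
So the $L^p$ norm of $m$ is $O(R^{2\eps}(1+R^{a-\rho}))$. As $p$, $\eps>0$ and $\rho<1$ are arbitrary, (a) follows.

\emph{Removing the assumption.} If $a\le1/10$, then (a) follows from $m\le1+n_*/(N\eta^2)$ and~\eqref{eq:nstar}. Let $a>1/10$ be admissible. All $a'\in[1/10,a]$ are admissible, and there is $\delta>0$ such that on this interval
\[
(a'-1)_++3\delta<\min(1/5,\ a'/2,\ 1/\theta-2a').
\]
Increasing the exponent by at most $\delta$ multiplies $m$ by at most $R^{2\delta}$. So (a) at one exponent gives~\eqref{eq:H}, and hence (a), at the next. We reach $a$ in a bounded number of steps. Finally, (a) implies~\eqref{eq:H} at the same exponent. Hence (b) and all results of Appendix~\ref{app:tech} hold for every admissible $a$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:pruned}}
By~\eqref{eq:tail}, the expected number of paths of length $1$ or $2$ between hubs is at most $NR^{-2\rho+o(1)}=o(1)$. In Lemma~\ref{lem:hubs}, with $\rho'<1$, the set $J$ is empty and whp $|H|\le\sqrt N-1$. For every $T\supset H$ with $|T|\le\sqrt N$, we have $\|\bar A_T-\bar A\|_F=o(1)$. Since degrees are at most $\lambda^3$, we also have $\|(A-A_T)\Pi\|_F^2\le C\lambda^9|T|/N=o(1)$. So whp Lemma~\ref{lem:pert} applies to all these $A_T$, with $\delta=\|Q\Pi\|+1$.

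For $v\notin H$, let $(\lambda^v,x^v)$ be the resulting eigenpair of $A_{H\cup\{v\}}$. Put $f_v=|\sum_{u\sim v}x^v(u)|$ and $f=\max_vf_v$. Then $\|(A_H-\lambda^v)x^v\|=f_v$, so~\eqref{eq:quasi} gives $\|x_\circ-x^v\|\le Cf/\lambda$ for suitable signs. Since $x^v(v)=0$, we get $\|x_\circ\|_\infty\le Cf/\lambda$, and then $\|x^v\|_\infty\le2Cf/\lambda$.

At most one hub is adjacent to $v$, so $H$ consists of the hubs of $A^{(v)}$ and at most one more user. Hence, up to sign, $x^v$ belongs to a list of $N$ unit vectors determined by $A^{(v)}$. Each has at most $N^{1-2\eps}$ entries of modulus above $N^{-1/2+\eps}$. The probability that $v$ has $p=\lceil2/\eps\rceil$ neighbours among these entries is at most $(\omega N^{-2\eps})^p=o(N^{-2})$. By a union bound, whp
\[
f\le\lambda^3N^{-1/2+\eps}+2pCf/\lambda.
\]
Thus $\|x_\circ\|_\infty\le C\lambda^2N^{-1/2+\eps}$. As $\eps$ is arbitrary, the lemma follows.\hfill$\Box$

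\section{Proof of Lemma~\ref{lem:lower}}
Write $a=1+\gamma$, so that $m\prec R^\gamma$. We first show that most $Y_v$ are polynomially smaller than $R^\gamma$. We then construct enough neighbourhoods of $h$ on which $z-\Sigma_h$ is small and $\sum_{u\sim h}w(u)$ is not.

\emph{Step 1: typical imaginary parts.} Let $F(s)=N^{-1}\sum_v\min(Y_v/s,1)$, for $s\ge R^{\gamma/2}$. Apply Lemma~\ref{lem:avg} with $Z_v=\min(Y_v/s,1)$ and $W=\min(1,\omega F(\lambda^2s/4))$. Its hypotheses hold by~\eqref{eq:stab} and Lemma~\ref{lem:step}. So for some $c_0\in(0,\gamma)$, wop
\[
F(s)\le\omega F(\lambda^2s/4)+R^{-c_0}.
\]
Iterate this $n=\lfloor c_0\lambda^2/2\rfloor$ times, and then use $F(s')\le m/s'$. Since $\omega^n=R^{c_0/2+o(1)}$ and $(\lambda^2/4)^n=R^{c_0+o(1)}$, we get $F(s)\le R^{-c_0/2+o(1)}(1+m/s)$ wop. Put $\sigma=c_0/4$ and $s=R^{\gamma-\sigma}$. It follows that wop all but $NR^{-c}$ users satisfy
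\begin{equation}\label{eq:im}
|\Im G_{vv}|\le\eta_1,\qquad\text{where }\eta_1=\eta R^{\gamma-\sigma}=R^{-1-\sigma}.
\end{equation}

From now on, fix $A$ satisfying this and the conclusions of Appendix~\ref{app:tech}, and fix $w$. We have $\|w\|_1\ge\kappa/\|\bar x\|_\infty\ge c\sqrt N$ and $\|w\|\le1$. By Cauchy--Schwarz, at least $cN$ entries of $w$ have modulus at least $c/\sqrt N$. Changing the sign of $w$ if needed and using Lemma~\ref{lem:rde}(b), we find a class $j$ and a set $\mathcal G\subset C_j$ with
\[
|\mathcal G|\ge c_1N,\qquad w(u)\ge c_1/\sqrt N\quad\text{and}\quad|\lambda g_u-1|\le\lambda^{-1/5}\quad\text{for }u\in\mathcal G.
\]
Here $c_1>0$ depends only on $\kappa$ and the model. Choose $k$ with $b_{kj}>0$, and fix $\eps>0$ small in terms of $c_1$ and $\sigma$. By \emph{samples} we mean independent uniform elements $u_i$ of $C_j$.

\emph{Step 2: a local lower bound.} Take $n_1=\lceil\eps\lambda^2\rceil$ samples, and put
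\[
S=\sum_ig_{u_i},\qquad\Xi=1-\frac{|C_j|^{1/2}}{2n_1}\sum_i|w(u_i)|.
\]
Then $\EE\Xi\ge1/2$ and $|\EE[\Xi e^{itS}]|\le2|\hat\nu_j(t)|^{n_1-1}$. Fix a non-negative Schwartz function $\psi$ with integral $1$ and Fourier transform supported in $[-1,1]$, and let
\[
\phi(s)=\EE\big[\Xi\,\eta^{-1}\psi((s-S)/\eta)\big].
\]
By Fourier inversion and~\eqref{eq:decay}, $|\phi'|\le\lambda^C$. Since $|S|\le3n_1/\lambda$, the integral of $\phi$ over $[-4\eps\lambda,4\eps\lambda]$ is at least $1/2-o(1)$. So $\phi(s_0)\ge2/\lambda$ for some $|s_0|\le4\eps\lambda$, and there is a fixed integer $q\ge1$ such that $\phi\ge1/\lambda$ within distance $2\lambda^{-q}$ of $s_0$.

Integrate $\phi$ over $[s-\eta_1/2,s+\eta_1/2]$. We have $\Xi\le\one_{\Xi>0}$, and the mass of $\psi$ beyond $\eta_1/(2\eta)$ is smaller than any power of $R$. Therefore
\begin{equation}\label{eq:local}
\PP\Big(|S-s|\le\eta_1,\ \sum_i|w(u_i)|\le\frac{C\eps\lambda^2}{\sqrt N}\Big)\ge\frac{\eta_1}{2\lambda}\qquad\text{if }|s-s_0|\le\lambda^{-q},
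\end{equation}
where $C$ depends only on the class proportions.

\emph{Step 3: tuning the sum.} Cover $[-3/\lambda,3/\lambda]$ by $O(\lambda^{3q-1})$ cells of length $\lambda^{-3q}$. Call a cell \emph{popular} if, with probability at least $\lambda^{-3q}$, a sample $u$ has $g_u$ in the cell and $|w(u)|\le\lambda^{1/10}/\sqrt N$. The other cells have total $\nu_j$-mass $O(\lambda^{-1}+\lambda^{-1/5})$. Lemma~\ref{lem:rde}(c) with $n=\lceil\lambda^{r/4}\rceil$ thus gives, for each $r=1,\dots,q$, two popular cells with centres $e_r$ and $e_r+\delta_r$, where
\[
\delta_r=(1+o(1))\lambda^{-1-7r/4}.
\]
Put $n_2=\lceil4\lambda^{7/4}\rceil$ and $s_*=n_2\sum_re_r=o(\lambda)$. Then $n_2\delta_1\ge3/\lambda$ and $n_2\delta_{r+1}\ge\delta_r$. By greedy expansion, every number in $[0,3/\lambda]$ is within $\delta_q$ of some $\sum_rl_r\delta_r$ with integers $0\le l_r\le n_2$.

For each $r$, ask $l_r$ samples to lie in the upper cell and $n_2-l_r$ in the lower one, all with the stated bound on $w$. Note that $\delta_q+qn_2\lambda^{-3q}=o(\lambda^{-q})$. Hence for every $s\in s_*+[0,3/\lambda]$, a list of $qn_2$ samples satisfies
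\begin{equation}\label{eq:tune}
\Big|\sum_ig_{u_i}-s\Big|\le\lambda^{-q},\qquad\sum_i|w(u_i)|=o(\lambda^2/\sqrt N)
\end{equation}
with probability at least $\lambda^{-3q^2n_2}=R^{-o(1)}$.

\emph{Step 4: assembling the neighbourhood.} Draw samples in three stages. First draw until $E-s_0-s_*-\sum_ig_{u_i}$ lies in $[0,3/\lambda]$, asking every sample to fall in $\mathcal G$. This takes between $(1-5\eps)\lambda^2$ and $(1+5\eps)\lambda^2$ draws, and succeeds with probability at least $c_1^{2\lambda^2}=R^{-o(1)}$. Next use~\eqref{eq:tune} to bring $E-\sum_ig_{u_i}$ within $\lambda^{-q}$ of $s_0$. Finally use~\eqref{eq:local}.

The first stage contributes at least $c_1\lambda^2/(2\sqrt N)$ to $\sum_iw(u_i)$, which dominates the other two stages when $\eps$ is small. The total number of draws takes at most $\lambda^2$ values. So there is a deterministic $D\in[\lambda^2/2,(1+7\eps)\lambda^2]$ for which $D$ samples satisfy
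\begin{equation}\label{eq:res}
\Big|E-\sum_ig_{u_i}\Big|\le\eta_1,\qquad\sum_iw(u_i)\ge N^{-1/2}
\end{equation}
with probability at least $\eta_1R^{-o(1)}$.

Call a pair of samples $u_i,u_l$ \emph{bad} if they coincide, if one of them is not regular or violates~\eqref{eq:im}, or if $|G_{u_iu_l}|>\eta$. A given pair is bad with probability at most $R^{-c}$; for the last condition use $m\le N\eta^2R^{-c}$. Given that pair, the first inequality in~\eqref{eq:res} has probability at most $\lambda^C\eta_1$, by~\eqref{eq:ball}. Hence~\eqref{eq:res} holds with no bad pair with probability at least
\[
\eta_1R^{-o(1)}-D^2\lambda^CR^{-c}\eta_1=\eta_1R^{-o(1)}.
\]
If such samples form the neighbourhood of $h$, then~\eqref{eq:S1} gives $|G^+_{hh}|\ge1/(\lambda^5\eta_1)$.

With probability at least $R^{-1-7\eps-o(1)}$, the user $h$ has exactly $D$ neighbours, all in $C_j$. They are then distributed as $D$ samples conditioned to be distinct. The expectation in the lemma is therefore at least
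\[
R^{-1-7\eps-o(1)}\cdot\eta_1\cdot\frac1{N\eta_1^2}=\frac{R^{\sigma-7\eps-o(1)}}N.
\]
Taking $\eps<\sigma/14$ completes the proof.\hfill$\Box$

\end{document}
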